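# CG determines its own error: uncertainty without delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Krylov posterior of BayesCG describes the error in an iterate of the Conjugate Gradient method (CG) only after a delay of further iterations. We show that the delay can be dropped. Fix bounds for the spectrum. Suppose that, on one interval, the eigenvalue gaps are $o(1/M)$ and the components of the initial residual are not exponentially small in $M$. Then the scalars from the first $m$ steps determine the $A$-norm and the Euclidean norm of the error in $x_m$ up to a factor $1+o(1)$, at all but $o(M)$ of the first $M$ steps. The rest of the spectrum is arbitrary, no matrix vector products are added, and one version of the estimator uses no spectral information. If the spectral measure is close to an analytic density on the interval, the estimate is accurate at every step, with a relative error that decays geometrically down to a resolution limit. For unrestricted systems, a delay of order $\sqrt\kappa$ is unavoidable. Finally, the estimates yield a prior-free Gaussian whose low-dimensional projections merge with the exact Bayesian posterior under rotation invariant priors.

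## 1. Introduction

Consider a linear system
$$Ax_*=b$$
whose matrix $A\in\mathbb R^{n\times n}$ is symmetric positive definite, and stop CG [10] at the iterate $x_m$. Any computation that uses $x_m$ in place of $x_*$ inherits the error $x_*-x_m$. Probabilistic linear solvers such as BayesCG [3] describe this error with a distribution that later computations can use.

Reid, Ipsen, Cockayne and Oates [18] proposed to build this distribution from the CG run itself, so that the user need not supply a prior. Their Krylov posterior has mean $x_m$ and covariance
$$\Gamma_m=\sum_{i>m}(x_i-x_{i-1})(x_i-x_{i-1})^T,\qquad\text{with}\qquad \operatorname{trace}(A\Gamma_m)=\|x_*-x_m\|_A^2 .$$
The sum runs over future iterations, and in practice it is truncated after a *delay* of $d$ steps. The resulting posterior describes $x_m$ at a time when the better iterate $x_{m+d}$ is already available, an objection recorded in [24]. This paper asks whether a CG run contains the size of its *current* error.

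The same difficulty runs through classical error estimation. Gauss quadrature estimates become accurate through a delay [8, 10, 23], and adaptive choices of the delay are heuristic [15]. Gauss–Radau bounds need no delay, but can be inaccurate even when the smallest eigenvalue is known [15]. Limits for the error are known for particular random matrix ensembles [16]. Among probabilistic solvers, the Krylov posterior is not strictly calibrated [19]. Later constructions use randomized postiterations [24], additional Lanczos runs [6], or affine iterations in place of CG [9].

Our starting point is a phenomenon from spectral theory. Kotani [11] and Simon [21] showed that ergodic operators with absolutely continuous spectrum are reflectionless, so their past coefficients determine their future ones. Remling [17], building on Breimesser and Pearson [2], extended this to individual Jacobi operators. Averaged statements for regular measures appear in [12, 22]. Remling's Oracle Theorem is the closest result to ours, but it does not apply to a finite matrix, which has no absolutely continuous spectrum. Its predictor comes from a compactness argument, depends on the location of the spectrum, and starts to work at an unspecified index.

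### 1.1. Contributions and outline

We encode the past and the future of a CG run in two analytic functions (section 2), and then proceed in four steps.

1. **An explicit estimate without delay** (sections 3.1 and 3.2). Under a lower bound on the spectral measure on one interval, the estimate is accurate at almost all steps (Theorem 3.3). Under a regularity assumption on that interval, it is accurate at every step, with constants independent of $n$ and of the largest eigenvalue (Theorem 3.4).
2. **An estimate without spectral information** (section 3.3). It needs neither the interval nor a bound on an eigenvalue (Theorem 3.7).
3. **A lower bound** (section 3.4). No fixed delay gives asymptotically exact estimates for all systems. The accuracy in Theorem 3.3 is optimal apart from the value of an exponent (Theorem 3.8).
4. **Posteriors** (section 4). We prove a Bernstein–von Mises theorem for the nonlinear information that CG actually collects (Theorem 4.1).

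To our knowledge, these are the first delay-free CG error estimates that are proved to be asymptotically exact under a hypothesis on only a part of the spectrum. The longer proofs are in Appendix A, and auxiliary results are in Appendix B.

### 1.2. Notation

The eigenvalues $\lambda_i$ of $A$ lie in $[\ell,\Lambda]$, where $\ell>0$, and $\kappa\equiv\Lambda/\ell$. With orthonormal eigenvectors $u_i$ and initial residual $r_0$, the spectral measure and its Stieltjes transform are
$$\mu\equiv\sum_i (u_i^Tr_0)^2\,\delta_{\lambda_i},\qquad F(z)\equiv\int\frac{d\mu(\lambda)}{\lambda-z}.$$
A *Herglotz function* is a holomorphic map of the upper half-plane $\mathbb C_+$ into itself. Logarithms are principal, and $|I|$ is the Lebesgue measure of a set $I$. The positive constants $c$ and $C$ may change from line to line. They depend only on the data fixed in the relevant theorem. All arithmetic is exact.

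## 2. The past and the future of a CG run

We reduce the size of the error to two unknown numbers (section 2.1), and identify them as the value and the derivative of an analytic function (section 2.2). The material is a version of the classical theory of Stieltjes continued fractions.

### 2.1. Two unknown numbers

With $\rho_m\equiv\|r_m\|_2^2$ and $v_1=r_0$, CG computes
$$\gamma_m=\frac{\rho_{m-1}}{v_m^TAv_m},\quad x_m=x_{m-1}+\gamma_mv_m,\quad r_m=r_{m-1}-\gamma_mAv_m,\quad v_{m+1}=r_m+\frac{\rho_m}{\rho_{m-1}}v_m .$$
It terminates with $r_K=0$, where the grade $K$ is the number of atoms of $\mu$. Let $\Pi_m$ be the orthogonal projector onto $\{r_0,\dots,r_m\}^\perp$, and set
$$\phi_m\equiv\gamma_m\rho_{m-1},\qquad e_m\equiv x_*-x_m,\qquad \varepsilon_m\equiv\|e_m\|_A^2,\qquad \tau_m\equiv\|\Pi_me_m\|_2 .$$
The residuals are orthogonal and the search directions are $A$-orthogonal [10]. Hence
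$$v_{m+1}=\rho_m\sum_{j\le m}\frac{r_j}{\rho_j},\qquad \varepsilon_m=\sum_{i>m}\phi_i,\qquad r_i^Te_j=e_i^TAe_j=\varepsilon_{\max(i,j)}. \tag{2.1}$$
Expanding $e_m$ in the residuals gives
$$e_m=\frac{\varepsilon_m}{\rho_m}v_{m+1}+\Pi_me_m,\qquad \|e_m\|_2^2=\varepsilon_m^2\sum_{j\le m}\frac1{\rho_j}+\tau_m^2. \tag{2.2}$$
Thus both norms of the error are known after $m$ steps once $\varepsilon_m$ and $\tau_m$ are known.

### 2.2. Two analytic functions

Define polynomials by $R_0=1$, $Y_0=z/\rho_0$, and
$$R_m=R_{m-1}-\phi_mY_{m-1},\qquad Y_m=Y_{m-1}+zR_m/\rho_m. \tag{2.3}$$
Then $r_m=R_m(A)r_0$ and $Av_{m+1}=\rho_mY_m(A)r_0$. The functions
$$Q_m(z)\equiv\int\frac{R_m(\lambda)}{\lambda-z}\,d\mu,\qquad Z_m(z)\equiv\int\frac{Y_m(\lambda)}{\lambda-z}\,d\mu$$
also satisfy (2.3), because $\int R_m\,d\mu=0$ for $m\ge1$. Their initial values are $Q_0=F$ and $Z_0=1+zF/\rho_0$, so
$$R_mZ_m-Y_mQ_m=1. \tag{2.4}$$
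We call
$$g_m\equiv-R_m/Y_m\qquad\text{and}\qquad f_m\equiv Q_m/Z_m$$
the *past* and the *future* at step $m$. The past is available from scalars that CG has already computed:
$$g_0=-\frac{\rho_0}{z},\qquad \frac1{g_m}=\frac1{\phi_m+g_{m-1}}-\frac z{\rho_m}. \tag{2.5}$$

**Lemma 2.1.** *Let $m\le K-2$.*

(a) *$f_m$ is a Herglotz function, holomorphic off $[\ell,\Lambda]$ and positive on $(-\infty,\ell)$, with*
$$f_m(0)=\varepsilon_m,\qquad f_m'(0)=\tau_m^2 .$$

(b) *$g_m(z)=\sum_i c_i/(\theta_i-z)$ for some $c_i>0$ and $\theta_i\ge0$.*

(c) *With $S_m^-\equiv\sum_{j\le m}|R_j|^2/\rho_j$ and $S_m^+\equiv\sum_{m<j<K}|Q_j|^2/\rho_j$,*
$$\operatorname{Im}(Y_m\overline{R_m})=S_m^-\operatorname{Im}z,\qquad \operatorname{Im}(Q_m\overline{Z_m})=S_m^+\operatorname{Im}z .$$

*Proof.* Restrict $A$ to the span of the residuals. The $A$-orthogonality of the search directions gives
$$A=\sum_{j=1}^K(r_{j-1}-r_j)(r_{j-1}-r_j)^T/\phi_j. \tag{2.6}$$
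Let $B$ be the part of this sum with $j>m+1$, acting on $\operatorname{range}(\Pi_m)$. For $y$ in this range put $y'\equiv y+(r_{m+1}^Ty)\sum_{j\le m}r_j/\rho_j$. Then $y'^TAy'=y^TBy\le y^TAy$ and $\|y'\|_2\ge\|y\|_2$. So the eigenvalues of $B$ lie in $[\ell,\Lambda]$.

Put $u\equiv(A-z)^{-1}r_0$, so that $Q_j=r_j^Tu$. Applying $\Pi_m$ to $(A-z)u=r_0$ and using (2.6) gives $(B-z)\Pi_mu=Z_mr_{m+1}$. Since $Q_m=\phi_{m+1}Z_m+Q_{m+1}$,
$$f_m(z)=\phi_{m+1}+r_{m+1}^T(B-z)^{-1}r_{m+1}.$$
At $z=0$ we have $u=e_0$, $Z_m=1$ and $Q_m=\varepsilon_m$. Also $f_m'(0)=\|B^{-1}r_{m+1}\|_2^2=\|\Pi_me_0\|_2^2=\tau_m^2$. This proves (a). Taking imaginary parts in the last display proves the second identity in (c). The first follows from (2.3) by induction.

By (2.5) and induction, the rational function $g_m$ is Herglotz and positive on the negative axis. It vanishes at infinity, which proves (b). ∎

## 3. Error estimates without delay

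We define the estimates (section 3.1), bound their errors (section 3.2), remove the need for spectral information (section 3.3), and show what is impossible (section 3.4).

Throughout, $E'\subset[\ell,\Lambda]$ is a closed interval, and $E=[\alpha,\beta]$ with $\alpha<\beta$ lies in its interior.

### 3.1. An explicit formula

The idea is that $\log f_m(\lambda+i0)$ has nearly the same local averages on $E$ as the computable function
$$\psi_m(\lambda)\equiv\log\big(-g_m(\lambda-i0)\big)=\log|g_m(\lambda)|+i\pi\,\mathbf 1\{g_m(\lambda)>0\}.$$
We continue these averages from $E$ to the origin with a formula of Carleman type [1], built from a Dolph–Chebyshev window [5].

The substitution $\lambda=\ell/\cos^2(t/2)$ identifies $E$ with an interval $[t_0-s,t_0+s]\subset(0,\pi)$. With $q\equiv\cos(s/4)$ and the Chebyshev polynomial $T_N$, define
$$W_N(e^{it})\equiv2q^Ne^{iN(t-t_0)/2}\,T_N\!\Big(\frac1q\cos\frac{t-t_0}2\Big).$$
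For a function $\varphi$ on $E$ and $k\in\{0,1\}$, set
$$\langle\varphi\rangle_k\equiv\frac1{2\pi}\int_{t_0-s}^{t_0+s}\varphi\Big(\frac{\ell}{\cos^2(t/2)}\Big)W_N(e^{it})\,e^{-ikt}\,dt .$$

**Definition 3.1.** The *delay-free estimates* of degree $N$ are
$$\widehat\varepsilon_m\equiv\exp\operatorname{Re}\frac{\langle\psi_m\rangle_0}{\langle1\rangle_0},\qquad \widehat\tau_m^{\,2}\equiv\frac{\widehat\varepsilon_m}{4\ell}\,\big|\langle\psi_m-\log\widehat\varepsilon_m\rangle_1\big| .$$
The *relative error* of a pair of estimates is
$$\operatorname{err}_m\equiv\Big|\frac{\widehat\varepsilon_m}{\varepsilon_m}-1\Big|+\Big|\frac{\widehat\tau_m^{\,2}}{\tau_m^2}-1\Big| .$$

The estimates use only $\gamma_1,\dots,\gamma_m$ and $\rho_0,\dots,\rho_m$. By (2.5), one value of $\psi_m$ costs $O(m)$ scalar operations.

### 3.2. Accuracy

Our main hypothesis is a finite version of the mass density criteria of Stahl and Totik [20]. It requires no smoothness.

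**Definition 3.2.** Let $M\ge2$ and $\sigma\ge(\log M)/M$. A system is *$(\sigma,M)$-dense on $E'$* if every closed subinterval of $E'$ of length $\sigma/M$ has $\mu$-measure at least $e^{-\sigma M}\rho_0$.

**Theorem 3.3.** *Fix $\ell,\Lambda,E,E'$. There are constants $c,c_1,C>0$ with the following property. Let the system be $(\sigma,M)$-dense on $E'$ with $\sigma\le c$, and let $N=\lceil c_1\log(1/\sigma)\rceil$. Then*
$$\operatorname{err}_m\le C\sigma^c\qquad\text{and}\qquad\|e_m\|_2\le C\tau_m$$
*at all but at most $C\sigma^cM$ of the steps $1\le m\le M$.*

*Proof.* See Appendix A. ∎

With more regularity on $E'$ there are no exceptional steps, and the constants no longer depend on $\Lambda$.

**Theorem 3.4.** *Fix $\ell,E,E'$, a number $C_0$, and a positive real analytic function $w$ on $E'$. There are constants $c,c_1,C>0$ with the following property. Assume that $\varepsilon_0\le C_0$ and that, for some $h>0$,*
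$$\Big|\mu(I)-\int_Iw\Big|\le h+\sqrt{h|I|}\qquad\text{for all intervals }I\subset E'. \tag{3.1}$$
*At every step $m$ with $\delta\equiv e^{-m/\sqrt\kappa}+mh\le c$, the estimates of degree $N=\lceil c_1\log(1/\delta)\rceil$ satisfy*
$$\operatorname{err}_m\le C\big(e^{-m/\sqrt\kappa}+mh\big)^c\qquad\text{and}\qquad\|e_m\|_2\le C\tau_m .$$

*Proof.* See Appendix A. ∎

For comparison, the Chebyshev bound shows that the delayed estimate $\phi_{m+1}+\dots+\phi_{m+d}$ has relative error at most $4p^{2d}$, where
$$p\equiv\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$
Until the term $mh$ takes over, Theorem 3.4 therefore gives the guarantee of a delay proportional to $m$, without any extra iterations.

Neither theorem restricts the shape of the spectrum outside $E'$. It may contain gaps, clusters, and outliers with arbitrarily small weights that CG has not yet resolved.

**Example 3.5 (Random right hand sides).** Let $r_0\sim\mathcal N(0,I/n)$.

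Suppose that every subinterval of $E'$ of length $h$ contains an eigenvalue. A union bound shows that $(u_i^Tr_0)^2\ge n^{-6}\rho_0$ for all $i$, with probability at least $1-2/n$. For $M\le n$ the system is then $(\sigma,M)$-dense with $\sigma=\max\{Mh,\,6(\log n)/M\}$. So Theorem 3.3 gives asymptotically exact estimates whenever $\log n\ll M\ll1/h$.

Suppose instead that the empirical eigenvalue distribution satisfies (3.1) with $h=O((\log n)/n)$. Chi-squared tail bounds [13] and a union bound over the $O(n^2)$ ranges of consecutive eigenvalues show that $\mu$ does too, with probability $1-O(1/n)$. Theorem 3.4 then covers every step with $\sqrt\kappa\ll m\ll n/\log n$.

**Remark 3.6.** We have not optimized the constants, and some come from a compactness argument. The exponents in our proofs are small, especially when $E$ is short or far from $\ell$. The estimates are not guaranteed upper or lower bounds.

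### 3.3. Estimates without spectral information

Definition 3.1 needs $\ell$, $E$ and $N$. The following algorithm needs only the iteration budget. It searches for earlier steps whose past resembles the current one, since the errors at those steps have become known in the meantime. This is the method of analogues from forecasting [14]. Earlier errors are also used in [15] to choose a safety factor.

**Algorithm 3.1 (Error estimates from analogues).**

*Input:* budget $M$, step $m\le M$, and the scalars $\gamma_1,\dots,\gamma_m$, $\rho_0,\dots,\rho_m$.

1. Set $k=\lceil\sqrt{\log M}\rceil$ and $d=\lceil\sqrt M\rceil$.
2. Give each step $j\le m$ the *signature* $\Big(\big\lfloor k\log\frac{g_j(-1-i/k)}{g_j(-1)}\big\rfloor\Big)_{1\le i\le k}$.
3. Let $J$ be the set of steps $1\le j\le m-d$ with the same signature as $m$.
4. For $j<m$ set $\varepsilon_{j,m}=\phi_{j+1}+\dots+\phi_m$ and $\tau_{j,m}^2=\sum_{j<i<m}\varepsilon_{i,m}^2/\rho_i$.

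*Output:* zeros if $J$ is empty, and otherwise
$$\widehat\varepsilon_m=g_m(-1)\operatorname*{median}_{j\in J}\frac{\varepsilon_{j,m}}{g_j(-1)},\qquad \widehat\tau_m^{\,2}=g_m(-1)\operatorname*{median}_{j\in J}\frac{\tau^2_{j,m}}{g_j(-1)} .$$

**Theorem 3.7.** *Fix $\ell,\Lambda,E'$, none of which is known to Algorithm 3.1. For every $\epsilon>0$ there is a $\sigma_0>0$ with the following property. On every system that is $(\sigma,M)$-dense on $E'$ with $\sigma\le\sigma_0$, Algorithm 3.1 satisfies $\operatorname{err}_m\le\epsilon$ at all but at most $\epsilon M$ of the steps $1\le m\le M$.*

*Proof.* See Appendix A. ∎

### 3.4. When a delay is unavoidable

A *rule with delay $d$* is any map that produces an estimate of $\varepsilon_m$ from the vectors and scalars of the first $m+d$ CG steps.

**Theorem 3.8.** *Let $[\ell,\Lambda]=[(1-p)^2,(1+p)^2]$ with $0<p<1$. Let $d\ge0$ and $0<\omega\le1/2$, and let $M$ be a multiple of $2d+2$. For every rule with delay $d$ there is a system with spectrum in $[\ell,\Lambda]$ on which the rule is wrong by a factor of at least*
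$$1+\omega p^{4d+4}/5$$
*at a quarter or more of the steps $0\le m<M$.*

*If $E'\subset(\ell,\Lambda)$ and $M$ is sufficiently large, this system can be chosen $(C\omega,M)$-dense on $E'$, where $C$ depends only on $p$ and $E'$.*

*Proof.* See Appendix A. ∎

With $\omega=1/2$, the theorem shows that for unrestricted ill-conditioned systems a small relative error $\epsilon$ requires a delay of order $\sqrt\kappa\log(1/\epsilon)$, however long CG has been running. With $d=0$, it shows that the accuracy $C\sigma^c$ in Theorem 3.3 cannot be replaced by $o(\sigma)$.

## 4. Posteriors without postiterations

We turn the estimates into a distribution, show that it approximates the exact posterior (Theorem 4.1), and compare it with the Krylov posterior (Remark 4.2).

Decomposition (2.2) suggests the distribution
$$\mathcal N\big(\widehat x_m,\ \widehat\tau_m^{\,2}I/n\big),\qquad \widehat x_m\equiv x_m+\frac{\widehat\varepsilon_m}{\rho_m}\,v_{m+1}. \tag{4.1}$$
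It needs no stored Krylov basis, and it passes through linear maps in closed form.

To judge (4.1), let $x_0=0$ and regard both $A$ and $b$ as random. A prior is *rotation invariant* if $(OAO^T,Ob)$ has the same law as $(A,b)$ for every orthogonal matrix $O$. The information collected by CG is $\mathcal I_m\equiv(b,Av_1,\dots,Av_m)$. Conditioning on $\mathcal I_m$ accounts fully for the dependence of the search directions on the solution.

**Theorem 4.1.** *For each $n$, let $(A,b)$ have a rotation invariant prior, and let $m=o(n)$ be independent of $(A,b)$. Assume that $\operatorname{err}_m\to0$ in probability and that $\|e_m\|_2/\tau_m$ is bounded in probability. Then, for fixed $k$ and any deterministic matrices $H\in\mathbb R^{k\times n}$ of rank $k$,*
$$\mathbb E\ d_{\rm TV}\Big(\operatorname{law}(Hx_*\mid\mathcal I_m),\ \mathcal N\big(H\widehat x_m,\ \widehat\tau_m^{\,2}HH^T/n\big)\Big)\to0 .$$

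The assumptions hold for $\sqrt\kappa\ll m\ll1/h$ if the hypotheses of Theorem 3.4 hold with probability tending to one. They also hold for $m$ uniform on $\{1,\dots,M\}$ if the system is $(\sigma,M)$-dense with $\sigma\to0$ and probability tending to one. In the second case Algorithm 3.1 may be used, and (4.1) does not depend on the prior in any way.

*Proof.* We may assume that $HH^T=I$. Condition on $m$ and $\mu$, which determine all the scalars in (2.2) and (4.1). By rotation invariance, the orthonormal frame
$$r_0/\sqrt{\rho_0},\ \dots,\ r_m/\sqrt{\rho_m},\quad \xi\equiv\Pi_me_m/\tau_m$$
is uniformly distributed and independent of $\mu$. Given $\mu$, the information $\mathcal I_m$ is equivalent to the first $m+1$ vectors of this frame. So, given $(\mu,\mathcal I_m)$, the vector $\xi$ is uniform on the unit sphere of $\operatorname{range}(\Pi_m)$. By (2.2),
$$\frac{\sqrt n}{\tau_m}H(x_*-\widehat x_m)=\sqrt n\,H\xi+\frac{\sqrt n\,(\varepsilon_m-\widehat\varepsilon_m)}{\tau_m\rho_m}Hv_{m+1}.$$

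A fixed number of coordinates of a uniform unit vector, multiplied by the square root of the dimension, converge in total variation to a standard Gaussian [4]. Hence the conditional law of $\sqrt nH\xi$ is within $o(1)$ of $\mathcal N(0,H\Pi_mH^T)$. Moreover $H\Pi_mH^T\to I$ in probability, since $\mathbb E\|H(I-\Pi_m)\|_F^2=k(m+1)/n$.

The second summand is determined by $(\mu,\mathcal I_m)$. Given $\mu$, its mean square is at most $k\operatorname{err}_m^2\|e_m\|_2^2/\tau_m^2$, so it tends to zero in probability. Since also $\widehat\tau_m/\tau_m\to1$, the claim holds for the law given $(\mu,\mathcal I_m)$.

The distribution (4.1) depends only on $\mathcal I_m$. Convexity of the total variation distance therefore removes the conditioning on $\mu$. ∎

**Remark 4.2.** The Krylov posterior misjudges downstream variances in this setting, even with an unlimited delay. For a fixed unit vector $y$, and given $\mu$, the mean of $(y^Te_m)^2$ is $\|e_m\|_2^2/n$. The mean of $y^T\Gamma_my$ is $\operatorname{trace}(\Gamma_m)/n$.

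Take $\gamma_j=1$ and $\rho_j=p^{2j}$, as in the proof of Theorem 3.8 with $\omega=0$. Let $n\to\infty$ and then $m\to\infty$. By (2.1) and (2.2),
$$\operatorname{trace}(\Gamma_m)\sim\frac{p^{2m}}{(1-p^2)^2},\qquad\|e_m\|_2^2\sim\frac{p^{2m}(1+p^2)}{(1-p^2)^3}.$$
The Krylov posterior thus understates the variance by the factor
$$\frac{1+p^2}{1-p^2}=\frac{\kappa+1}{2\sqrt\kappa}.$$

## 5. Conclusion

For unrestricted systems, the error in a CG iterate can be learned only from later iterations. One well populated interval of the spectrum changes this. The coefficients already computed then determine the current error in both norms. For rotation invariant priors they also determine the posterior of any fixed number of linear functionals.

**Future work.** We have not run numerical experiments. Practical use will require better constants and an analysis in finite precision. Theorem 4.1 does not cover downstream quantities that are aligned with the eigenvectors of $A$. It would also be useful to make Theorem 3.3 uniform in $\kappa$.

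## Appendix A. Proofs of Theorems 3.3, 3.4, 3.7 and 3.8

We first show that approximate reflection implies accuracy, and then establish reflection under each hypothesis.

Write $L_m\equiv\log f_m$, and $\psi_m(z)\equiv\log(-g_m(z))=\log g_m(z)+i\pi$ for $\operatorname{Im}z<0$. With $y_0$ from Lemma B.1, put
$$z_0\equiv\alpha+i\alpha,\qquad\mathcal U\equiv\{z:\operatorname{dist}(z,E)\le y_0\},\qquad\mathcal S\equiv\{\alpha,\beta\}+i[-y_0,y_0].$$
A *test function* $\chi$ is holomorphic near $\mathcal U$. Its maximum moduli on these two sets are $\|\chi\|_{\mathcal U}$ and $\|\chi\|_{\mathcal S}$.

We repeatedly use the following fact. A holomorphic function on the unit disc that vanishes at $0$, and whose imaginary part is bounded by $\pi$, has $H^2$ norm at most $\sqrt2\pi$. After a conformal map, this applies to $L_m-\log\varepsilon_m$ on $\mathbb C\setminus[\ell,\infty)$, and to $\log(g_m/g_m(-1))$ on $\mathbb C\setminus[0,\infty)$. In particular, both functions are bounded by $C$ at $z_0$.

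**Definition A.1.** Step $m$ *reflects within $\delta$*, with constant $C_*$, if $|\log(\varepsilon_m/g_m(-1))|\le C_*$ and every test function satisfies
$$\Big|\int_E\chi(\lambda)\big(L_m(\lambda+i0)-\psi_m(\lambda)\big)\,d\lambda\Big|\le C_*\|\chi\|_{\mathcal S}+\delta\|\chi\|_{\mathcal U}.$$

In the next two lemmas, $\ell$, $E$ and $C_*$ are fixed.

**Lemma A.2.** *Consider a sequence of steps, possibly of different systems, that reflect within $\delta\to0$. Along a subsequence, $\log(f_m/g_m(-1))$ and $\log(g_m/g_m(-1))$ converge locally uniformly on their slit planes to functions $L$ and $\Psi$. The restriction of $\Psi$ to $[-2,-1]$ determines $L$, and $L'(0)>0$.*

*Proof.* The $H^2$ bounds give a locally uniformly convergent subsequence whose boundary values converge weakly in $L^2(E)$. The function $X(\lambda)\equiv L(\lambda+i0)-\Psi(\lambda-i0)-i\pi$ therefore satisfies $|\int_E\chi X|\le C_*\|\chi\|_{\mathcal S}$.

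Take $\chi(z)=\sqrt x\,e^{-x(z-\lambda_0)^2}$, where $\lambda_0$ is a Lebesgue point of $X$ in the middle third of $E$. Since $y_0\le|E|/4$, we have $\|\chi\|_{\mathcal S}\to0$ as $x\to\infty$. Hence $X=0$ almost everywhere on the middle third.

An $H^2$ function is determined by its boundary values on a set of positive measure. So $\Psi$ determines $L$, and $\Psi$ is determined by its values on $[-2,-1]$.

The function $L$ is real near $0$ on the real axis, and $\operatorname{Im}L\ge0$ on $\mathbb C_+$. So either $L'(0)>0$ or $L$ is a real constant. In the second case $\Psi+i\pi$ is the same constant, which contradicts $\Psi(-1)=0$. ∎

**Lemma A.3.** *If step $m$ reflects within a sufficiently small $\delta$, and $N=\lceil\frac12\log_2(1/\delta)\rceil$, then $\|e_m\|_2\le C\tau_m$ and the estimates in Definition 3.1 satisfy $\operatorname{err}_m\le C\delta^c$.*

*Proof.* Lemma A.2 implies, by contradiction, that $\tau_m^2/\varepsilon_m=L_m'(0)\ge c$ for small $\delta$. Hence $\|e_m\|_2^2\le\varepsilon_m/\ell\le C\tau_m^2$.

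The map $z=4\ell\zeta/(1+\zeta)^2$ takes the unit disc onto $\mathbb C\setminus[\ell,\infty)$. For $0<t<\pi$ it takes $e^{it}$ to $\ell/\cos^2(t/2)+i0$. In this variable
$$L_m-\log\varepsilon_m=a\zeta+O(\zeta^2),\qquad a\equiv4\ell\tau_m^2/\varepsilon_m\ge c .$$
Since $W_N(0)=1$, the mean of $(L_m-\log\varepsilon_m)W_N\zeta^{-k}$ over the unit circle is $0$ for $k=0$ and $a$ for $k=1$.

By Lemma B.1 and the $H^2$ bound, the part of the circle outside the arc $|t-t_0|\le s$ contributes $O(q^N)$. On the arc, replace $L_m$ by $\psi_m$, using Definition A.1 with the test function $W_N(e^{it(z)})e^{-ikt(z)}t'(z)/(2\pi)$. With $\nu\equiv q^{2N/3}+(3/2)^N\delta$, this gives
$$\langle\psi_m-\log\varepsilon_m\rangle_0=O(\nu),\qquad\langle\psi_m-\log\varepsilon_m\rangle_1=a+O(\nu).$$
Lemma B.1 also gives $|\langle1\rangle_0-1|\le2q^N\le1/2$ and $|\langle1\rangle_1|\le N+1$. Therefore
$$\log(\widehat\varepsilon_m/\varepsilon_m)=O(\nu),\qquad 4\ell\,\widehat\tau_m^{\,2}/\widehat\varepsilon_m=a+O(N\nu).$$
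The claim follows from $a\ge c$ and $N\nu\le C\delta^c$. ∎

**Lemma A.4.** *Let $X(\lambda)=L_m(\lambda+i\eta)-\psi_m(\lambda-i\eta')-D(\lambda)$, where $0\le\eta,\eta'\le\alpha$ and $\|D\|_{L^2(E)}\le C$. Suppose that $|X|\le a$ outside a subset of $E$ of measure $a$, where $a\le\min\{1,|E|/2\}$. Then $|\log(\varepsilon_m/g_m(-1))|\le C$ and $\|X\|_{L^1(E)}\le C\sqrt a$.*

*Proof.* By Lemma B.2(a), $X-\log(\varepsilon_m/g_m(-1))$ is bounded in $L^2(E)$. Since $|X|\le1$ on half of $E$, the subtracted constant is bounded. Hence $\|X\|_{L^2(E)}\le C$. Now apply the Cauchy–Schwarz inequality on the exceptional set. ∎

### Proof of Theorem 3.3

The first two steps are a finite, deterministic form of the inequality of Kotani and Simon [11, 21]. Scale $r_0$ so that $\rho_0=1$, which does not change $\operatorname{err}_m$. Denseness gives $K\ge cM/\sigma\ge M+3$.

**An identity at one step.** Let $z=\lambda+i\eta$ with $\lambda\in E'$ and $0<\eta\le1$. For $1\le m\le M+1$ put
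$$u_+\equiv-\rho_m/f_m,\qquad u_-\equiv-\rho_m/g_m,\qquad G_m\equiv r_m^T(A-z)^{-1}r_m/\rho_m .$$
The orthogonality of $R_m$ to polynomials of lower degree and (2.4) give
$$G_m=\frac{R_mQ_m}{\rho_m}=-\frac1{u_++u_-}.$$
Also $|G_m|\ge\operatorname{Im}G_m\ge c\eta$. Lemma 2.1(c) gives
$$\operatorname{Im}u_-=\frac{\eta S_m^-}{S_m^--S_{m-1}^-},\qquad\operatorname{Im}u_+=\frac{\eta S_m^+}{S_{m-1}^+-S_m^+}. \tag{A.1}$$
Set $\tilde u_\pm\equiv u_\pm\pm i\eta/2$ and $a_\pm\equiv\operatorname{Im}\tilde u_\pm>0$. The inequality $\log(x/y)\ge2(x-y)/(x+y)$ for $x\ge y>0$ yields
$$\frac\eta{a_-}\le\log\frac{S_m^-}{S_{m-1}^-},\qquad\frac\eta{a_+}\le\log\frac{S_{m-1}^+}{S_m^+}. \tag{A.2}$$
Define
$$b_m\equiv\frac\eta{a_+}+\frac\eta{a_-},\qquad\Delta_m\equiv\frac{|\tilde u_++\overline{\tilde u_-}|^2}{|\tilde u_++\tilde u_-|^2}=1-4a_+a_-|G_m|^2 .$$
Since $\operatorname{Im}G_m=(a_++a_-)|G_m|^2$ and $a_\pm\le1/|G_m|$, we have
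$$b_m\Delta_m=b_m-4\eta\operatorname{Im}G_m,\qquad b_m\ge c\eta^2. \tag{A.3}$$

**Summation.** Let $P\equiv R_{M+1}/\sqrt{\rho_{M+1}}$, with zeros $\theta_j\in[\ell,\Lambda]$, and let $U\equiv M^{-1}\log|P|$. The relations above at step $M+1$ give
$$1\le S_M^-\le\frac{|P|^2}{\eta|G_{M+1}|}\le\frac{C|P|^2}{\eta^2},\qquad S_M^+\ge\frac{|G_{M+1}|^2}{|P|^2}\ge\frac{c\eta^2}{|P|^2}. \tag{A.4}$$
Also $S_0^-=1$ and $S_0^+\le\eta^{-2}$. Summing (A.2) gives
$$\frac1M\sum_{m=1}^Mb_m\le4U(z)+\frac{C\log(2/\eta)}M. \tag{A.5}$$

In the basis of normalized residuals, $A$ is a tridiagonal matrix $T$. Its leading block $T'$ of order $M+1$ has the eigenvalues $\theta_j$. By the Schur complement formula, the leading block of $(T-z)^{-1}$ differs from $(T'-z)^{-1}$ by a matrix of rank at most one. That matrix has norm at most $2/\eta$.

Since $\operatorname{Im}\operatorname{trace}(T'-z)^{-1}=\partial_\eta\log|P|$, it follows that $\eta\sum_{m=1}^M\operatorname{Im}G_m\ge\eta\,\partial_\eta\log|P|-3$. With (A.3) and (A.5),
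$$\frac1M\sum_{m=1}^Mb_m\Delta_m\le4(U-\eta\,\partial_\eta U)(z)+\frac{C\log(2/\eta)}M. \tag{A.6}$$

**The potential is small on $E'$.** Write $U=c_P+M^{-1}\sum_j\log|z-\theta_j|$. The second summand is bounded in $L^2(E')$.

The set $\{\lambda\in E':|P(\lambda)|>e^{\sigma M/2}\}$ consists of at most $M+2$ intervals. None is longer than $\sigma/M$, because $\int P^2d\mu=1$ and the system is dense. Thus $U\le\sigma/2$ on $E'$, outside a set of measure at most $2\sigma$. This gives $c_P\le C$, and then $\int_{E'}\max\{U,0\}\le C\sqrt\sigma$ by the Cauchy–Schwarz inequality.

For a lower bound, note that $\log|x+iy|-\log|x|$ is nonnegative and has integral $\pi y$ over $x\in\mathbb R$. Take $y=1/M$, and use $|P(\lambda+iy)|\ge cy$ from (A.4):
$$\int_{E'}U(\lambda)\,d\lambda\ge\int_{E'}U(\lambda+iy)\,d\lambda-2\pi y\ge-\frac{C\log M}M\ge-C\sigma .$$
Therefore $\int_{E'}|U|\le C\sqrt\sigma$ and $|c_P|\le C$.

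The function $U$ is the Poisson integral of its boundary values. The kernel $k_\eta(x)=\eta/(\pi(x^2+\eta^2))$ satisfies
$$(1-\eta\,\partial_\eta)k_\eta(x)=\frac{2\eta^3}{\pi(x^2+\eta^2)^2}.$$
For $\lambda\in E$, split the Poisson integral into $E'$ and its complement to get
$$U(z)\le C(\eta+\sqrt\sigma/\eta),\qquad(U-\eta\,\partial_\eta U)(z)\le C(\eta^3+\sqrt\sigma/\eta).$$

**Most steps reflect.** Choose $\eta=\sigma^{1/8}$. Since $1/M\le2\sigma$, the right sides of (A.5) and (A.6) are at most $C\eta$ and $C\eta^3$. With $b_m\ge c\eta^2$, this gives
$$\frac1M\sum_{m=1}^M\int_E(\Delta_m+b_m)\,d\lambda\le C\eta .$$
So all but $C\eta^{1/2}M$ steps satisfy $\int_E(\Delta_m+b_m)\le\eta^{1/2}$. At such a step, $\Delta_m+b_m\le\eta^{1/4}$ outside a set of measure $\eta^{1/4}$. Outside that set,
$$\frac{f_m(z)}{-g_m(\bar z)}=-\frac{\overline{u_-}}{u_+}=1+O\big(\sqrt{\Delta_m}+b_m\big)=1+O(\eta^{1/8}),$$
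where we used $|u_\pm-\tilde u_\pm|\le b_m|\tilde u_\pm|$.

Both $f_m(z)$ and $-g_m(\bar z)$ lie in $\mathbb C_+$, so $L_m(z)-\psi_m(\bar z)$ is the principal logarithm of this ratio. Apply Lemma A.4 with $D=0$. Then move both functions to the real axis with Lemma B.2(b), applied to $f_m$ and, after conjugation, to $g_m$. The step reflects within $C\eta^{1/16}$, which is at most $\sigma^{1/200}$ for small $\sigma$. Lemma A.3 completes the proof. ∎

### Proof of Theorem 3.4

The argument is a quantitative relative of the value distribution theorem of Breimesser and Pearson [2].

Since $\delta$ is small, $m\ge\sqrt\kappa$. By (3.1), every subinterval of $E'$ of length $Ch$ has positive measure. Hence $K\ge c/h\ge m+2$. Put $\nu\equiv(mh)^{1/3}$ and $\eta\equiv\nu/m$, so that $h/\eta=\nu^2$.

**A smooth substitute for $F$.** For $z\in\mathbb C_+$ define
$$G(z)\equiv\int_{E'}\frac{w(x)\,dx}{x-z}+\int_{\mathbb R\setminus E'}\frac{d\mu(x)}{x-z}.$$
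The first integral continues analytically across $E$, where its imaginary part is $\pi w$. The second is real on $E$, and near $E$ its derivative is bounded by $C\int d\mu/x=C\varepsilon_0$. So there is a constant $y\in(0,y_0]$ such that
$$\operatorname{Im}G\ge c\quad\text{and}\quad|G'|\le C\qquad\text{on }E+i[-y,y].$$
Integration by parts and (3.1) give, for $\lambda\in E$,
$$|F(\lambda+i\eta)-G(\lambda)|\le C\eta+C\sqrt h+\int_{\mathbb R}\frac{h+\sqrt{h|x|}}{x^2+\eta^2}\,dx\le C\nu. \tag{A.7}$$

**Comparison on the real axis.** Let $F^{\rm G}$ and $F^{\rm R}$ be the quadrature approximations in Lemma B.3. By their definition,
$$f_m=-g_m\,\frac{F-F^{\rm G}}{F-F^{\rm R}}. \tag{A.8}$$
On $E-i[0,y]$, both $G-F^{\rm G}$ and $G-F^{\rm R}$ have imaginary part at least $c$. The function $D\equiv\log(G-F^{\rm G})-\log(G-F^{\rm R})$ therefore satisfies
$$|D|\le\min\big\{C|F^{\rm G}-F^{\rm R}|,\ \pi+\log(1+C|F^{\rm G}-F^{\rm R}|)\big\}. \tag{A.9}$$
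Lemma B.3 bounds $F^{\rm G}(z_0)$ and $F^{\rm R}(z_0)$ by $C$. So Lemma B.2(a) gives $\|D\|_{L^2(E)}\le C$.

Fix a real $\lambda$ that is not a zero of $R_mY_m$. The real Möbius map
$$\xi\mapsto-g_m(\lambda)\,\frac{\xi-F^{\rm G}(\lambda)}{\xi-F^{\rm R}(\lambda)}$$
has determinant $Y_m(\lambda)^{-2}>0$, so it preserves $\mathbb C_+$. The logarithm of its value tends to $\psi_m(\lambda)$ as $\xi\to i\infty$. By continuity in $\xi$, its value $\tilde f(\lambda)$ at $\xi=G(\lambda)$ satisfies
$$\log\tilde f=\psi_m+D .$$

We now compare $\tilde f(\lambda)$ with $f_m(\lambda+i\eta)$. Each of $g_m$, $F^{\rm G}$ and $F^{\rm R}$ is a real rational Herglotz function. So its numerator and denominator are polynomials $P$ of degree at most $m+1$ with real zeros $x_j$. For nonconstant $P$, the function
$$i\sum_j\log\Big(1+\frac{i\eta}{z-x_j}\Big)$$
is Herglotz, and its modulus at $z_0$ is at most $(m+1)\eta/\alpha\le C\nu$. The sum is a logarithm of $P(z+i\eta)/P(z)$.

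By Lemma B.2(a), the following therefore hold outside a subset of $E$ of measure $C\nu^{1/3}$:

- passing from $\lambda$ to $\lambda+i\eta$ changes each of $g_m$, $F^{\rm G}$ and $F^{\rm R}$ by a factor $1+O(\nu^{2/3})$;
- $|F^{\rm G}(\lambda)|+|F^{\rm R}(\lambda)|\le C\nu^{-1/3}$.

Together with (A.7), (A.8) and $\operatorname{Im}G\ge c$, they give $f_m(\lambda+i\eta)/\tilde f(\lambda)=1+O(\nu^{1/3})$. Numerator and denominator lie in $\mathbb C_+$. So Lemma A.4 gives $|\log(\varepsilon_m/g_m(-1))|\le C$ and
$$\|L_m(\cdot+i\eta)-\psi_m-D\|_{L^1(E)}\le C\nu^{1/6}. \tag{A.10}$$

**The averages of $D$ are small.** The function $D$ is holomorphic inside the rectangle $E-i[0,y]$. It is continuous up to the boundary, apart from finitely many logarithmic singularities. By Cauchy's theorem, $\int_E\chi D$ equals the integral along the other three sides.

Apply (A.9) and Lemma B.3, and recall that $m\ge\sqrt\kappa$. On the vertical sides $|D|\le\pi+\log(1+C|\operatorname{Im}z|^{-3})$, which is integrable. On the bottom side $|D|\le Ce^{-cm/\sqrt\kappa}$. Hence
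$$\Big|\int_E\chi D\Big|\le C\|\chi\|_{\mathcal S}+Ce^{-cm/\sqrt\kappa}\|\chi\|_{\mathcal U}.$$
With (A.10) and Lemma B.2(b), step $m$ reflects within $C(\nu^{1/6}+e^{-cm/\sqrt\kappa})$. For small $\delta$ this is at most a fixed positive power of $\delta$, and Lemma A.3 completes the proof. No constant has depended on $\Lambda$ or $n$. ∎

### Proof of Theorem 3.7

Consider a sequence of systems with $\sigma\to0$, so that $M\to\infty$. Fix any $E$ in the interior of $E'$. Call a step *good* if it reflects as in the proof of Theorem 3.3. There are $o(M)$ bad steps.

By Lemma 2.1(b), the derivative of $\log g_j(-x)$ lies in $[-1,0]$ for $x\in[1,2]$. So there are at most $(k+1)^k=M^{o(1)}$ signatures. Also, if two steps have the same signature, their functions $\log(g_j(-x)/g_j(-1))$ differ by at most $3/k$ on $[1,2]$.

Let $j$ and $m$ be good steps with the same signature. Then, uniformly over such pairs,
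$$\frac{\varepsilon_m}{g_m(-1)}=(1+o(1))\frac{\varepsilon_j}{g_j(-1)},\qquad\frac{\tau_m^2}{g_m(-1)}=(1+o(1))\frac{\tau_j^2}{g_j(-1)} .$$
Otherwise, apply Lemma A.2 to a sequence of violating pairs. The two limits $\Psi$ agree on $[-2,-1]$, so the two limits $L$ agree. Both sides of the first relation tend to $e^{L(0)}$, and both sides of the second tend to $e^{L(0)}L'(0)>0$. This is a contradiction.

Now let $j\le m-d$ be good. Comparison with steepest descent gives $\varepsilon_m\le(1-1/\kappa)^d\varepsilon_j=o(\varepsilon_j)$. By (2.1),
$$\varepsilon_{j,m}=\varepsilon_j-\varepsilon_m,\qquad\tau_{j,m}=\|\Pi_j(e_j-e_m)\|_2 .$$
Since $\|e_m\|_2^2\le\varepsilon_m/\ell$ and $\tau_j^2\ge c\varepsilon_j$, these equal $(1+o(1))\varepsilon_j$ and $(1+o(1))\tau_j$. Thus $\operatorname{err}_m=o(1)$ at every good step $m$ for which more than half of $J$ is good.

Suppose that a signature is shared by exactly $\nu$ bad steps. The $i$th step with this signature has $|J|\ge i-d$, so the majority of $J$ is good once $i>2\nu+d$. Summing over the signatures leaves $o(M)+dM^{o(1)}=o(M)$ exceptional steps. ∎

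### Proof of Theorem 3.8

**The systems.** Let $n\ge M+2d+2$ and $\rho_0=1$. At the multiples $j\le M$ of $2d+2$, choose $\rho_j/\rho_{j-1}$ from $\{p^2,(1-\omega)p^2\}$ by independent fair coins. For all other $j<n$, put $\rho_j/\rho_{j-1}=p^2$.

Let $r_j$ be $\sqrt{\rho_j}$ times the $(j+1)$st coordinate vector, and let $r_n=0$. Define $A$ by (2.6) with $K=n$ and $\phi_j=\rho_{j-1}$. The vectors $v_j$ in (2.1) then satisfy $Av_j=r_{j-1}-r_j$. So CG has the residuals $r_j$ and the step sizes $\gamma_j=1$. Moreover $A=BB^T$ for a unit bidiagonal matrix with $\|B-I\|_2\le p$, so the spectrum lies in $[\ell,\Lambda]$.

**The lower bound.** For a step $m<M$, let $j$ be the first multiple of $2d+2$ that exceeds $m$. At least half of the steps have $j>m+d$, and at these steps the rule has not seen coin $j$. Given all other coins, the two possible values of $\varepsilon_m/\rho_m$ are
$$S+p^{2(j-m)}S'\qquad\text{and}\qquad S+(1-\omega)p^{2(j-m)}S',$$
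where $S=\sum_{i<j-m}p^{2i}$ and $S'=\varepsilon_j/\rho_j\ge S$. Their ratio is at least
$$1+\omega p^{4d+4}/2\ \ge\ (1+\omega p^{4d+4}/5)^2 .$$
So the rule is wrong by the stated factor with probability at least $1/2$. The expected number of such steps is at least $M/4$, and some outcome of the coins gives at least this many.

**Denseness.** Fix the coins and let $n\to\infty$. Each moment of $\mu$ is eventually constant, so $\mu$ converges weakly. By the recurrence (2.3) for $Q_m$ and $Z_m$, the limit $f$ of $f_M/\rho_M$ solves
$$(f-1)(1-zf)=p^2f .$$
The discriminant is $(z-\ell)(z-\Lambda)$. Hence $f$ is continuous up to $E'$, where $\operatorname{Im}f\ge c$ and $|f|\le C$.

The functions $Q_M-R_MF$ and $Z_M-Y_MF$ are real polynomials. With (2.4), this shows that the limiting measure has on $E'$ the density
$$\frac{\operatorname{Im}F}\pi=\frac{\operatorname{Im}f}{\pi\,\big|R_M/\sqrt{\rho_M}-f\sqrt{\rho_M}\,Y_M\big|^2}.$$
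By (2.3), the vector $(R_j/\sqrt{\rho_j},\ \sqrt{\rho_j}\,Y_j)^T$ is obtained from its predecessor by the matrix
$$\begin{pmatrix}1/p_j&-1/p_j\\ \lambda/p_j&p_j-\lambda/p_j\end{pmatrix},\qquad p_j\equiv\sqrt{\rho_j/\rho_{j-1}}=p+O(\omega).$$
For $p_j=p$ this matrix has determinant $1$ and trace in $(-2,2)$. So it is similar to a rotation, uniformly for $\lambda\in E'$. In the norm that this rotation preserves, each step has norm at most $1+C\omega$.

The density is therefore at least $ce^{-C'\omega M}$ for a constant $C'$. Put $\sigma=2C'\omega$. For large $M$, every subinterval of $E'$ of length $\sigma/M$ has limiting measure at least $2e^{-\sigma M}$.

The distribution functions converge uniformly on $E'$, and there are finitely many outcomes of the coins. So one sufficiently large $n$ makes all the systems $(\sigma,M)$-dense. ∎

## Appendix B. Auxiliary results

In this appendix, constants depend only on $\ell$ and $E$.

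**Lemma B.1.** *$W_N$ is a polynomial of degree $N$ with $W_N(0)=1$ and $|W_N'(0)|\le N$. It satisfies $|W_N(e^{it})|\le2q^N$ for $s\le|t-t_0|\le\pi$. There is a $y_0\in(0,\min\{\alpha,|E|/4\}]$ such that $t(z)\equiv2\arccos\sqrt{\ell/z}$ is holomorphic near $\mathcal U$ and, for all $N$,*
$$|W_N(e^{it(z)})|\le2(3/2)^N\ \text{ on }\mathcal U,\qquad|W_N(e^{it(z)})|\le2q^{2N/3}\ \text{ on }\mathcal S .$$

*Proof.* The parity and the leading coefficient of $T_N$ show that $W_N$ is a polynomial of degree $N$ with constant term $1$. Its $N$ zeros lie on the unit circle, so $|W_N'(0)|\le N$. The first bound follows from $|T_N|\le1$ on $[-1,1]$.

For complex $x$ we have $|T_N(x)|\le\varrho(x)^N$, where $\varrho(x)\equiv\max_\pm|x\pm\sqrt{x^2-1}|$ is continuous. Hence $|W_N(e^{it})|\le2\Omega(t)^N$, with
$$\Omega(t)\equiv q\,\big|e^{i(t-t_0)/2}\big|\ \varrho\Big(\frac1q\cos\frac{t-t_0}2\Big).$$
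At $t_0\pm s$ the function $\Omega$ equals $q$. On $[t_0-s,t_0+s]$ it is at most $1+\sin(s/4)<3/2$. The existence of $y_0$ follows by continuity. ∎

**Lemma B.2.** *Let $H$ be a Herglotz function.*

(a) *For $0\le\eta\le\alpha$ and $x\ge1$,*
$$\big|\{\lambda\in E:\ |H(\lambda+i\eta)/H(z_0)|\notin[1/x,x]\}\big|\le C/x .$$
*Consequently $\|\log H(\cdot+i\eta)-\log H(z_0)\|_{L^2(E)}\le C$.*

(b) *For $0<\eta\le y_0/2$ and every test function $\chi$,*
$$\Big|\int_E\chi(\lambda)\big(\log H(\lambda+i\eta)-\log H(\lambda+i0)\big)\,d\lambda\Big|\le C\sqrt\eta\,\|\chi\|_{\mathcal U}.$$

*Proof.* Normalize so that $|H(z_0)|=1$. The harmonic function $\operatorname{Re}\big(H/(H+ix)\big)$ is positive, is at least $1/2$ where $|H|\ge x$, and is at most $1/x$ at $z_0$. By the Poisson representation and Harnack's inequality, its integral over $E+i\eta$ is at most $C/x$. The same argument for $-1/H$ completes (a).

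For (b), apply Cauchy's theorem to $\chi\log H$ on the rectangle $E+i[0,\eta]$. Part (a) justifies the use of boundary values. The Schwarz–Pick lemma gives $|\log H(\lambda+it)|\le C(1+|\log t|)$, so the vertical sides contribute at most $C\sqrt\eta\,\|\chi\|_{\mathcal U}$. On the top side, use (a) and $|\chi(\lambda+i\eta)-\chi(\lambda)|\le C\eta\|\chi\|_{\mathcal U}$. ∎

**Lemma B.3.** *For $1\le m\le K-2$, the functions*
$$F^{\rm G}\equiv F-Q_m/R_m,\qquad F^{\rm R}\equiv F-Z_m/Y_m$$
*are real rational Herglotz functions of degree at most $m+1$, and $|F^{\rm G}(z_0)|\le\sqrt2\,\varepsilon_0$. If $\operatorname{Re}z\in E$ and $0<|\operatorname{Im}z|\le\alpha$, then*
$$|F^{\rm G}(z)-F^{\rm R}(z)|\le\frac{C\varepsilon_0}{|\operatorname{Im}z|\,\sinh^2\big(cm|\operatorname{Im}z|/\sqrt\kappa\big)} .$$

*Proof.* The two functions are the Gauss rule, and the Gauss–Radau rule with a node at $0$, applied to $1/(\lambda-z)$. Both rules have positive weights [7]. The Gauss nodes $\theta$ are positive, so $|\theta-z_0|\ge\theta/\sqrt2$. Hence $|F^{\rm G}(z_0)|\le\sqrt2F^{\rm G}(0)\le\sqrt2\,\varepsilon_0$.

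By (2.4), $F^{\rm G}-F^{\rm R}=1/(R_mY_m)$. By Lemma 2.1(c), $|R_mY_m|\ge|\operatorname{Im}z|\,S_m^-$. The Cauchy–Schwarz inequality gives $S_m^-\ge|P(z)|^2/\int P^2d\mu$ for every nonzero real polynomial $P$ of degree at most $m$.

Take $P(z)=\sin((2m+1)u)/\sin u$, where $z=\Lambda\sin^2u$. Then $\lambda P(\lambda)^2\le\Lambda$ on $[0,\Lambda]$, so $\int P^2d\mu\le\Lambda\varepsilon_0$. On the other hand,
$$|P(z)|^2\ge\frac{\Lambda}{|z|}\sinh^2\big((2m+1)\operatorname{Im}u\big).$$
Finally, $\sinh|\operatorname{Im}u|\ge|\operatorname{Im}\sqrt{z/\Lambda}|$ implies $|\operatorname{Im}u|\ge c|\operatorname{Im}z|/\sqrt\kappa$. ∎
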